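# Minimax Uniform Rates with Parameter-Dependent Data: The Gain from Pooling over the Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kristensen (2008) studies kernel averages of $d$-dimensional data that depend on a $k$-dimensional parameter. For an $r$ times differentiable target, his bound leads to the uniform rate $(\log n/n)^{r/(2r+d)}$. We determine how far any estimator can improve on this rate over compact sets. The data are assumed to be strongly mixing jointly in the parameter at a sufficiently fast polynomial rate, to have $m\ge2$ derivatives in the parameter, and to obey density bounds that make the first derivative non-degenerate. The target has $t\ge r$ derivatives in the parameter. The minimax rate is then $(\log n/n)^{1/(2+\nu)}$, where $\nu=(d-k)_+/r+\min(d,k)/t$ if $k\ne d$, and $\nu=(d-1)/t+1/\min(t,mr)$ if $k=d$. When $k=d$ and $r<t\le mr$, the logarithm is squared. Two examples show that the whole gain is lost if $m=1$, or if $2\le m\le r$ and the data are only known to be i.i.d. at each fixed parameter value.

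Keywords: Kernel estimation; minimax lower bound; parameter-dependent data; occupation measure; strong mixing.

JEL-Classification: C14, C32.

## 1 Motivation and Main Results

Residuals, indices and simulated variables are functions of a parameter. Extending Hansen (2008), Kristensen (2008) considers such data, $(Y_{n,i}(\gamma),X_{n,i}(\gamma))\in\mathbb R\times\mathbb R^d$ with $\gamma\in\mathbb R^k$, and the average

$$\hat\Psi(x;\gamma)=\frac1{nh^d}\sum_{i=1}^nY_{n,i}(\gamma)K\Big(\frac{X_{n,i}(\gamma)-x}{h}\Big).$$

On a compact parameter set, his Theorem 1 bounds its stochastic error by $\sqrt{\log n/(nh^d)}$. Balancing this against a bias of order $h^r$ gives

$$\bar\varepsilon_n=(\log n/n)^{r/(2r+d)}.$$

This average uses one value of $\gamma$ at a time, although the whole surface $\gamma\mapsto X_{n,i}(\gamma)$ can usually be computed. If the surfaces are constant, the other values are useless and the classical lower bounds apply. In this note we find what they are worth when the surfaces move.

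The answer depends on how $k$ compares with $d$. For $k\ne d$, smoothness in $\gamma$ replaces smoothness in $x$ in $\min(d,k)$ directions. For $k=d$, points where the Jacobian is nearly singular become decisive. They cost either a logarithm or a power of $n$, depending on the smoothness of the surfaces themselves.

Later uniform results, such as Escanciano (2020) and Matsuoka and Torrent (2026), extend the usual rate to other classes of data. The idea that integration along a path lowers the variance of a kernel estimator comes from continuous-time estimation: see Castellana and Leadbetter (1986), Blanke and Bosq (2000) and Delattre et al. (2022). Sköld and Hössjer (1999) found a logarithmic variance factor for differentiable scalar paths. These papers concern one long trajectory, and their variance bounds rest on the joint law of the path at two times. We allow any $k$ and impose no density condition on two points of the same surface. Instead we bound the size of nearly critical level sets, in the spirit of Yomdin (1983). We know of no earlier minimax result for this setting.

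The main theorem is stated below. Section 2 contains the two examples, and Section 3 the proofs.

Fix integers $d,k\ge1$, $t\ge r\ge1$ and $m\ge2$, and put $\kappa=\min(d,k)$. We drop the index $n$ from the array. We observe the functions $(Y_i(\cdot),X_i(\cdot))$, $i\le n$, on $\Gamma=[-3,3]^k$. With $f_i(x;\gamma)$ the density of $X_i(\gamma)$, the target is

$$\Psi(x;\gamma)=\frac1n\sum_{i=1}^nE[Y_i(\gamma)\mid X_i(\gamma)=x]\,f_i(x;\gamma).$$

Errors are measured in the supremum norm $\|\cdot\|_\infty$ over $[-1,1]^d\times[-1,1]^k$. We write $\dot X_i$ for the $d\times k$ Jacobian, $\|\cdot\|$ for Euclidean and operator norms, and $|S|$ for Lebesgue measure. The conditions below are to hold for all $i,j$, all $\gamma,\gamma'\in\Gamma$ and all Borel sets $S$, with a fixed $B\ge1$.

**B.1** The sequence of random functions $(Y_i(\cdot),X_i(\cdot))$ has strong mixing coefficients $\alpha(l)\le Bl^{-\beta}$.

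**B.2** $Y_i$ is continuous and $X_i$ is $m$ times continuously differentiable. With $\Lambda_i=1+\sup_\Gamma|Y_i|+\max_{1\le l\le m}\sup_\Gamma\|\nabla^lX_i\|$ and $p=dk+3$,

$$E\big[\Lambda_i^p\,\mathbb I\{(X_i(\gamma),\dot X_i(\gamma))\in S\}\big]\le B|S|.$$

**B.3** If $|i-j|\ge B$, then $E[\,|Y_i(\gamma)Y_j(\gamma')|\,\mathbb I\{(X_i(\gamma),X_j(\gamma'))\in S\}]\le B|S|$.

**B.4** $\Psi$, its derivatives in $x$ up to order $r$, and its derivatives in $\gamma$ up to order $t$ are continuous and bounded by $B$.

Condition (B.1) strengthens Kristensen's (A.1), which asks for mixing at each $\gamma$ separately. Conditions (B.2) and (B.3) are counterparts of his Eqs. (1)–(2). The surfaces are forced to move by (B.2), which requires level and slope to have a bounded joint density. The data may be heterogeneous, and only the average $\Psi$ has to be smooth. Let $\mathcal P_n$ be the set of laws satisfying (B.1)–(B.4).

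Define

$$\nu=\begin{cases}\dfrac{d-\kappa}r+\dfrac\kappa t,&k\ne d,\\[2mm]\dfrac{d-1}t+\dfrac1{\min(t,mr)},&k=d,\end{cases}\qquad \varepsilon_n=\Big(\frac{L_n}n\Big)^{1/(2+\nu)},$$

where $L_n=(\log n)^2$ if $k=d$ and $r<t\le mr$, and $L_n=\log n$ otherwise. Set

$$h=\varepsilon_n^{1/r},\qquad b=\varepsilon_n^{1/t},\qquad V=n\varepsilon_n^2/\log n,\qquad T=V/\varepsilon_n.\tag1$$

Take a bounded univariate kernel supported in $[-1/(2d),1/(2d)]$, with integral one and vanishing moments of orders $1,\dots,t-1$. Let $K$ and $L$ be its $d$-fold and $k$-fold products. Each observation is pooled over nearby parameter values:

$$Z_i(x;\gamma)=\frac1{h^db^k}\int Y_i(u)K\Big(\frac{X_i(u)-x}h\Big)L\Big(\frac{u-\gamma}b\Big)du.$$

Split $\{1,\dots,n\}$ into consecutive blocks $I_l$ of length $\lceil V\rceil$, the last possibly shorter. Let $[z]_T=\max(-T,\min(z,T))$ and

$$\tilde\Psi(x;\gamma)=\frac1n\sum_l\Big[\sum_{i\in I_l}Z_i(x;\gamma)\Big]_T.\tag2$$

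We compute (2) on a grid of mesh $\varepsilon_n$ in $[-1,1]^{d+k}$ and use the nearest grid point elsewhere. Limiting the influence of large terms is a familiar device in robust mean estimation (Catoni, 2012).

**Theorem 1** *Let $m\ge2$ and $t\ge r\ge1$.*

*(i) If $\beta>(d+k+2)/\nu$, there is a $C<\infty$ such that*

$$\sup_{P\in\mathcal P_n}P\big(\|\tilde\Psi-\Psi\|_\infty>C\varepsilon_n\big)\to0.$$

*(ii) If $B$ exceeds a constant depending only on $(d,k,m,r,t)$, there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\Psi}\ \sup_{P\in\mathcal P_n}P\big(\|\check\Psi-\Psi\|_\infty>c\,\varepsilon_n\big)\ge\tfrac12,\tag3$$

*where the infimum is over all estimators. This remains true for i.i.d. surfaces with $Y_i\equiv1$. Unless $k=d$ and $t>mr$, the surfaces can also be taken affine in $\gamma$.*

**Remark 2**

1. For $t=r$ we have $\varepsilon_n=\bar\varepsilon_n$, so Kristensen's rate cannot be improved. For every $t>r$ it is improved by a power of $n$.

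2. As $t\to\infty$, the effective dimension $r\nu$ tends to $(d-k)_+$ if $k\ne d$, but to $1/m$ if $k=d$. Take $d=1$ and $r=m=2$, where $\bar\varepsilon_n$ has exponent $2/5$. With two or more parameters the optimal exponent is $t/(2t+1)$. With one parameter it stays at $4/9$ for all $t\ge4$.

3. Random coefficients give natural models with large $t$. Let $Y_i\equiv1$ and let the $X_i$ be i.i.d. copies of $A+D(\eta-\gamma)$, where $A,D,\eta$ are independent and $\eta\sim N(0,I_k)$. Suppose that $A$ and $D$ have bounded densities and that $D$ is bounded. Then (B.1)–(B.3) hold for every $m$. Moreover $\Psi$ is a Gaussian convolution in $\gamma$, so $t$ is arbitrary, whatever the smoothness in $x$.

4. The condition on $\beta$ is only claimed to be sufficient. The estimator uses $r,t,m$, and we do not treat expanding parameter sets.

## 2 Two Examples

Besides non-degeneracy and the smoothness of $\Psi$, Theorem 1 uses a second derivative in $\gamma$ and joint mixing. Kristensen assumes neither. We now show that neither can be dropped, even if the density is known not to depend on $\gamma$. In both settings the rate $\bar\varepsilon_n$ is attainable, as noted after the proof of Theorem 1(i).

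The following objects are used from here on. Let $f_A$ be a smooth, compactly supported density on $\mathbb R^d$ that equals a constant $c_A>0$ on $[-3,3]^d$. Let $\psi:\mathbb R^d\to[0,1]$ and $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to one on the ball of radius 2, and zero outside the ball of radius 3. Let $e_1,\dots,e_d$ be the unit vectors. Put

$$\xi(\gamma)=\frac1{dk}\sum_{l=1}^k\operatorname{Re}\big(z_l\exp(\mathrm i\gamma_l)\big),$$

where the coordinates of $z_1,\dots,z_k\in\mathbb C^d$ are independent and uniform on the unit disc. Then $\|\xi\|\le1$, each derivative of $\xi$ is bounded, and the law of $(\xi(\gamma),\dot\xi(\gamma))$ is free of $\gamma$. The entries of $\dot\xi(\gamma)$ are independent with bounded densities.

In the two examples, $h=\bar\varepsilon_n^{1/r}$ and $\delta=c_1h^r$ for a small $c_1>0$. We choose $N\asymp h^{-d/2}$ points $x_j\in[-1/2,1/2]^d$ at mutual distances of at least $\sqrt h$, and write $\psi_j(x)=\psi((x-x_j)/h)$.

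The first example is

$$X(\gamma)=A+h\,\xi(\gamma/h),\tag4$$

with $A$ independent of $\xi$. Its slope is non-degenerate, yet it never leaves a ball of radius $h$.

**Theorem 3** *Suppose that (B.2) is imposed only with $m=1$. For $B$ large enough, (3) then holds with $\bar\varepsilon_n$ in place of $\varepsilon_n$. This is so even for i.i.d. surfaces with $Y_i\equiv1$ and a density that is free of $\gamma$.*

In the second example the sample is exactly i.i.d. at each $\gamma$, but the same sampling error recurs at all $\gamma$. Let $U_i,U_i'$ be copies of $A+\xi(\cdot)$ with $A\sim f_A$. Let $\zeta\sim N(0,I_n)$ and $\eta\sim N(0,I_N)$. All of these are independent. With $M=C_1nh^d$ for a large constant $C_1$, set

$$v_j(\gamma)=\big(\psi_j(U_i(\gamma))\big)_{i\le n}\in\mathbb R^n,\qquad s_j(\gamma)=\|v_j(\gamma)\|^2/M.$$

Let $a:\mathbb R\to[0,1]$ be smooth, with $a(s)=1$ for $s\le1/4$ and $a(s)=0$ for $s\ge1/2$. Let $\bar a(s)=a(s)^2/(1+\sqrt{1-sa(s)^2})$. For $\theta\in\mathbb R^N$ define

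$$R_j=\theta_j+a(s_j)\frac{\eta_j}{\sqrt M}-\bar a(s_j)\frac{v_j^\top\zeta}M,\qquad\Delta=\sum_{j=1}^NR_jv_j,$$

$$X_i(\gamma)=U_i(\gamma)+hU_i'(\gamma)+h\big(\zeta_i+\Delta_i(\gamma)\big)e_1.\tag5$$

The term in $\eta_j$ is a common error that hides $\theta_j$. The term in $\zeta$ cancels the correlation which this error would otherwise create.

**Theorem 4** *Let $2\le m\le r$. Replace (B.1) by the requirement that the observations be i.i.d. at each fixed $\gamma$, and retain (B.2)–(B.4). For $B$ large enough, (3) then holds with $\bar\varepsilon_n$ in place of $\varepsilon_n$. This is so even with $Y_i\equiv1$ and a density that is free of $\gamma$.*

For $m>r$, Theorem 4 can be applied with $r$ replaced by $m$. We do not claim that the resulting bound is sharp.

## 3 Proofs and Lemmas

Constants $c,C$ depend only on $d,k,m,r,t,\beta,B$ and the fixed functions above, and $n$ is large. In the lower bounds they do not depend on $B$ or $\beta$.

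The first lemma is deterministic. Let $0<h\le b\le1$ and let $Q\subset[-2,2]^k$ be a cube of side $b$. Let $g\in C^m(\Gamma;\mathbb R^d)$ satisfy $\|\nabla^lg\|\le1$ for $1\le l\le m$, and let $\sigma_1(u)\ge\dots\ge\sigma_\kappa(u)$ be the singular values of $\dot g(u)$. Given $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_\kappa>0$, define

$$\mathcal E=\{u\in Q:\|g(u)\|\le h,\ \lambda_j/2<\sigma_j(u)\le\lambda_j\text{ for }1\le j\le\kappa\},$$

$$\rho_j=\min(b,\lambda_j),\qquad\tau_j=\min\{1,h/(\lambda_j\rho_j)\}.$$

**Lemma 5** *(a) $|\mathcal E|\le Cb^k\tau_1\cdots\tau_\kappa$.*

*(b) If $k=d$ and $\ell=\lambda_{d-1}(\lambda_d/\lambda_{d-1})^{1/(m-1)}$, then*

$$|\mathcal E|\le Cb^d\tau_1\cdots\tau_{d-1}\min\Big\{1,\frac h{\lambda_d}\Big(\frac1b+\frac1\ell\Big)\Big\}.$$

**Proof.** *A covering bound.* Suppose that $l=0$, or that $1\le l\le\kappa$ and $h\le\lambda_l\rho_l$. We show that $\mathcal E$ splits into at most

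$$C\prod_{j=0}^{l-1}(\rho_j/\rho_{j+1})^{k-j}=\frac{Cb^k\rho_l^{\,l-k}}{\rho_1\cdots\rho_l}\tag6$$

pieces of diameter at most $\rho_l/16$. This is clear for $l\le1$.

Let $1\le j<l$, let $S\subset\mathcal E$ have diameter at most $\rho_j/16$, and fix $u_0\in S$. On the ball of radius $\lambda_j/4$ around $u_0$ we have $\|\dot g-\dot g(u_0)\|\le\lambda_j/4$. Let $\Pi$ project onto the first $j$ right singular vectors of $\dot g(u_0)$. If $v$ is a difference of two points of $S$, then

$$\tfrac12\lambda_j\|\Pi v\|\le\|\dot g(u_0)v\|\le2h+\tfrac14\lambda_j\|v\|.$$

Hence $\|v\|\le8h/\lambda_j+2\|(I-\Pi)v\|$, where $h/\lambda_j\le h/\lambda_l\le\rho_l\le\rho_{j+1}$.

Cut $(I-\Pi)S$ into $C(\rho_j/\rho_{j+1})^{k-j}$ sets of diameter at most $\rho_{j+1}$. The corresponding parts of $S$ have diameter at most $10\rho_{j+1}$. Each can be cut into $C$ pieces of diameter at most $\rho_{j+1}/16$. Induction gives (6).

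*Part (a).* Let $l$ be the largest $j\ge1$ with $h\le\lambda_j\rho_j$. If there is none, the claim is trivial. Take a piece $S$ from (6) and $u_0\in S$. Choose orthonormal coordinates in which $\dot g(u_0)$ is diagonal, and let $\Sigma$ be its leading $l\times l$ block.

Fix the last $k-l$ coordinates of $u$. On the resulting slice of the ball of radius $\lambda_l/4$ around $u_0$, the map $(g_1,\dots,g_l)$ has Jacobian matrix $\Sigma(I+H)$ with $\|H\|\le1/2$. It is therefore injective, with determinant at least $c\lambda_1\cdots\lambda_l$. It sends the slice of $S$ into a ball of radius $h$. By Fubini's theorem,

$$|S|\le C\rho_l^{\,k-l}h^l/(\lambda_1\cdots\lambda_l).$$

Multiplying by (6) proves (a).

*Part (b).* Write $\mu=\lambda_{d-1}$, so that $\ell\le\mu$. If the minimum in (b) equals one, the claim follows from (a). Otherwise $h\le\lambda_d\min(b,\ell)\le\mu\rho_{d-1}$, and (6) applies with $l=d-1$. Take $S$, $u_0$ and coordinates as before. For $\|z\|\le1$ put

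$$F_j(z)=\frac{g_j(u_0+\mu z)-g_j(u_0)}{\mu\,\sigma_j(u_0)}\quad(j<d),\qquad F_d(z)=z_d,$$

$$\tilde g(z)=\frac{g_d(u_0+\mu z)-g_d(u_0)}{\mu^2}.$$

Then $F(0)=0$ and $\dot F(0)=I$. The derivatives of $F$ of orders $2,\dots,m$, and those of $\tilde g$ of orders $1,\dots,m$, have norm at most 2. Thus $\|\dot F-I\|\le1/2$ for $\|z\|\le1/4$, and $F$ maps this ball diffeomorphically onto a set containing the ball of radius $1/8$. On the latter ball, $\varphi=\tilde g\circ F^{-1}$ has derivatives up to order $m$ bounded by $C$.

The points $y=F(z)$ with $u_0+\mu z\in S$ lie in that ball. They satisfy

$$|y_j|\le\frac{4h}{\mu\lambda_j}\ \ (j<d),\qquad|y_d|\le\frac{\rho_{d-1}}\mu,\qquad|\varphi(y)|\le\frac{2h}{\mu^2}.$$

By the chain rule for determinants, they also satisfy

$$|\partial_d\varphi(y)|=\frac{|\det\dot g(u_0+\mu z)|}{\mu\,\sigma_1(u_0)\cdots\sigma_{d-1}(u_0)\,|\det\dot F(z)|}\ge s:=\frac{c\lambda_d}\mu.$$

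Fix $y_1,\dots,y_{d-1}$. Split the range of $y_d$ into at most $C(1+\rho_{d-1}/\ell)$ intervals of length at most $c's^{1/(m-1)}$. For $c'$ small, on each of them $\partial_d\varphi$ is within $s/4$ of a polynomial of degree at most $m-2$.

The set where this polynomial has modulus at least $s/2$ contains all the relevant points, and consists of at most $2m$ intervals. On each of these, $\varphi$ is monotone with slope at least $s/4$ in modulus. So the relevant $y_d$ have total measure at most $Ch\mu^{-2}s^{-1}(1+\rho_{d-1}/\ell)$. Integrating over $y_1,\dots,y_{d-1}$ and returning to $u$,

$$|S|\le C\Big(1+\frac{\rho_{d-1}}\ell\Big)\prod_{j=1}^d\frac h{\lambda_j}.$$

Multiply by (6) and use $1/\rho_{d-1}\le1/b+1/\ell$. ■

Next we combine this bound with the rarity of small singular values.

**Lemma 6** *Under (B.2), for $0<h\le b\le1$ and $(x,\gamma)\in[-1,1]^{d+k}$,*

$$E[Z_i(x;\gamma)^2]\le C\begin{cases}h^{\kappa-d}b^{-\kappa}\{1+b\log(1/h)\},&k\ne d,\\ b^{-d}\{1+\log(b/h)+bh^{-1/m}\},&k=d.\end{cases}$$

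**Proof.** Omit $i$, and let $Q$ be the cube of side $b$ centred at $\gamma$. Then $|Z|\le C\Lambda O$, where

$$O=h^{-d}b^{-k}\,|\{u\in Q:\|X(u)-x\|\le h\}|.$$

Fix $l\ge0$. On $\Omega_l=\{2^{l-1}<\Lambda\le2^l\}$, Lemma 5 applies to $g=2^{-l}(X-x)$. By (B.2) and Fubini's theorem, almost surely $\dot X(u)$ has full rank for almost every $u$. Hence $O\,\mathbb I_{\Omega_l}=\sum_\lambda O_\lambda$. Here $\lambda$ runs over nonincreasing vectors with entries in $\{1,1/2,1/4,\dots\}$, and $O_\lambda$ is the contribution of the $u$ with $\lambda_j/2<\sigma_j(u)\le\lambda_j$ for all $j$.

Let $e=|d-k|$. Lebesgue measure on $d\times k$ matrices induces on the ordered singular values a density proportional to $\prod_j\sigma_j^e\prod_{i<j}(\sigma_i^2-\sigma_j^2)$; see Edelman and Rao (2005). The matrices of class $\lambda$ therefore have measure at most $C\prod_j\lambda_j^{e+1+2(\kappa-j)}$. Scaling by $2^l$ multiplies this by $2^{ldk}$. Since $p=dk+3$, (B.2) gives

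$$E[O_\lambda]\le C2^{-3l}\lambda_\kappa^{e+1}\prod_{j<\kappa}\lambda_j^3.\tag7$$

Put

$$\omega(v)=\min\{1,h/(bv)\}+\min\{1,hv^{-\vartheta}\},$$

with $\vartheta=2$ if $k\ne d$ and $\vartheta=m/(m-1)$ if $k=d$. We have $\tau_j\le h/(b\lambda_j^2)$ and, for $k\ne d$, $\tau_\kappa\le\omega(\lambda_\kappa)$. For $k=d$, the minimum in Lemma 5(b) is at most $\lambda_{d-1}^{-1+1/(m-1)}\omega(\lambda_d)$. In both cases,

$$O_\lambda\le Ch^{-d}(h/b)^{\kappa-1}\omega(\lambda_\kappa)\prod_{j<\kappa}\lambda_j^{-3+1/(m-1)}.\tag8$$

Write $\lambda=(\lambda',v)$ with $v=\lambda_\kappa$. We have

$$\Big(\sum_vO_{\lambda',v}\Big)^2\le2\sum_vO_{\lambda',v}\sum_{v'\le v}O_{\lambda',v'}.$$

Bound the first factor by (8) and the expectation of the inner sum by (7). This yields

$$E\Big(\sum_vO_{\lambda',v}\Big)^2\le C2^{-3l}h^{-d}(h/b)^{\kappa-1}\,\Xi\prod_{j<\kappa}\lambda_j^{1/(m-1)},\qquad\Xi=\sum_vv^{e+1}\omega(v),$$

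where $\Xi$ sums over all dyadic $v\le1$. The square roots of the products are summable over $\lambda'$. Minkowski's inequality, followed by summation over $l$ with weights $4^l$, gives

$$E[Z^2]\le Ch^{-d}(h/b)^{\kappa-1}\,\Xi.$$

If $k\ne d$, then $e\ge1$ and

$$\Xi\le\sum_v\{vh/b+\min(v^2,h)\}\le C\{h/b+h\log(1/h)\}.$$

If $k=d$, then

$$\Xi=\sum_v\{\min(v,h/b)+\min(v,hv^{-1/(m-1)})\}\le C\{(h/b)(1+\log(b/h))+h^{1-1/m}\}.$$

These are the stated bounds. ■

The third lemma is an exponential inequality of the type in Liebscher (1996). We include a short proof.

**Lemma 7** *Let $W_1,\dots,W_J$ take values in $[-1,1]$. Suppose that the strong mixing coefficient between $(W_1,\dots,W_{l-1})$ and $W_l$ is at most $\alpha$ for every $l$. Then, for $R>0$,*

$$P\Big(\sum_l(W_l-EW_l)\ge\log R+\sum_lEW_l^2\Big)\le2/R+CJ\alpha.$$

**Proof.** Let $H_l=\exp(W_l)/E\exp(W_l)$, $\Pi_l=H_1\cdots H_l$ and $\phi(z)=z/(z+R)$. By concavity,

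$$E\phi(\Pi_l)\le E\phi(\Pi_{l-1})+\operatorname{Cov}\big(\Pi_{l-1}\phi'(\Pi_{l-1}),H_l\big).$$

The two variables in the covariance are bounded by $1/4$ and $\exp(2)$. The covariance inequality for bounded strongly mixing variables bounds it by $C\alpha$. Thus $P(\Pi_J\ge R)\le2E\phi(\Pi_J)\le2/R+CJ\alpha$. It remains to note that $\log E\exp(W_l)\le EW_l+EW_l^2$. ■

All lower bounds use Fano's inequality (see Tsybakov, 2009, Chapter 2) in the following form.

**(F)** Suppose that the laws $\mathbb Q_1,\dots,\mathbb Q_N$ have targets at mutual distances greater than $2\epsilon$. Suppose also that $\mathrm{KL}(\mathbb Q_j,\mathbb Q_0)\le\frac14\log N$ for all $j$ and some law $\mathbb Q_0$. Then, under some $\mathbb Q_j$, any given estimator has error greater than $\epsilon$ with probability at least $\frac34-\log2/\log N$.

**Proof of Theorem 1(i).** By (1), $V=\varepsilon_n^{-\nu}L_n/\log n$. In every case Lemma 6 gives $EZ_i^2\le CV$. By (B.3), $E|Z_iZ_j|\le C$ for $|i-j|\ge B$. The block sums $S_l=\sum_{i\in I_l}Z_i$ therefore satisfy $ES_l^2\le CV^2$. There are at most $Cn/V$ blocks, so $\sum_lES_l^2\le CnV$.

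Fix a grid point. We have

$$\frac1n\sum_iEZ_i=\iint K(z)L(w)\Psi(x+hz;\gamma+bw)\,dz\,dw.$$

Taylor expansion in one coordinate at a time shows that this differs from $\Psi(x;\gamma)$ by at most $C(h^r+b^t)\le C\varepsilon_n$. Clipping changes the mean by at most $\sum_lES_l^2/(nT)\le C\varepsilon_n$.

Apply Lemma 7 to $\pm[S_l]_T/T$, separately for odd and even $l$, with $R=n^{d+k+1}$ and $\alpha=BV^{-\beta}$. The second moments sum to at most $CnV/T^2=C\log n$, and $T\log n=n\varepsilon_n$. There are at most $C\varepsilon_n^{-d-k}$ grid points. Hence $|\tilde\Psi-E\tilde\Psi|\le C\varepsilon_n$ at all of them, except with probability at most

$$C\varepsilon_n^{-d-k}\big(n^{-d-k-1}+nV^{-1-\beta}\big)\le C/n+C\varepsilon_n^{\nu\beta-d-k-2}\log n\to0.$$

Since $\Psi$ is Lipschitz, moving off the grid costs at most $C\varepsilon_n$. ■

The same argument applies to the unpooled summands $h^{-d}Y_i(\gamma)K((X_i(\gamma)-x)/h)$, with $\nu=d/r$ and $L_n=\log n$. Their second moments are $O(h^{-d})$, because summing (B.2) over the events $\Omega_l$ gives $E[\Lambda_i^2\mathbb I\{X_i(\gamma)\in S\}]\le C|S|$. So $\bar\varepsilon_n$ is attained with $m=1$ and mixing at each fixed $\gamma$, provided that $\beta>r(d+k+2)/d$.

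**Proof of Theorem 1(ii).** Take $h,b,V$ from (1) and $Y_i\equiv1$. We distinguish three cases:

- (a) $k\ne d$;
- (b) $k=d$ and $t\le mr$;
- (c) $k=d$ and $t>mr$.

*The reference law.* In case (a), let $D_0$ be the $d\times k$ matrix with ones on its main diagonal and zeros elsewhere. In cases (b) and (c), let $D_0=\operatorname{diag}(1,\dots,1,0)$. Let the entries of $D-D_0$ be independent and uniform on $[-c_0,c_0]$, for a small fixed $c_0$.

When $k=d$, let $D^\circ$ be $D$ with its last diagonal entry replaced by the value that makes the determinant zero. This value is a function of the other entries, and $|D^\circ_{dd}|\le Cc_0^2\le c_0/2$. The first $d-1$ singular values of $D$ and $D^\circ$ lie in $[1/2,2]$. Comparing determinants gives $\sigma_d(D)\asymp|D_{dd}-D_{dd}^\circ|$.

In cases (a) and (b), set $\pi=1$, $D^*=D$ and $\varpi\equiv0$. In case (c), set

$$\pi=h^{1-1/m},\qquad D^*=D^\circ,\qquad\varpi(\gamma)=h\operatorname{Re}\{z\exp(\mathrm ih^{-1/m}\gamma_d)\}e_d,$$

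with $z$ uniform on the unit disc. Under $P_0$, let $A\sim f_A$, $D$, $z$ and $\iota\sim\text{Bernoulli}(\pi)$ be independent, and put

$$X(\gamma)=\begin{cases}A+D\gamma,&\iota=0,\\A+D^*\gamma+\varpi(\gamma),&\iota=1.\end{cases}$$

The derivatives of orders $1,\dots,m$ are bounded, since $h^{1-l/m}\le1$ for $l\le m$. In case (c) with $\iota=1$, the last diagonal entry of $\dot X(\gamma)$ has conditional density at most $C/\pi$ given the other entries. This component has probability $\pi$, so $\dot X(\gamma)$ has a bounded density in all three cases. As $A$ is independent of the rest, (B.2) holds.

The law of $\varpi(\gamma)$ is free of $\gamma$. So the density $f_0(x;\gamma)$ of $X(\gamma)$ inherits bounded derivatives of each order from $f_A$.

*The alternatives.* Define

$$w(D)=|\{u:\|u\|\le b,\ \|Du\|\le h\}|\asymp b^{k-\kappa}\prod_{j\le\kappa}\min\{b,h/\sigma_j(D)\},\qquad J=Ew(D^*).$$

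In cases (a), (b) and (c), $J$ has exact order $b^{k-\kappa}h^\kappa$, $h^d\{1+\log(b/h)\}$ and $h^{d-1}b$, respectively. In all three,

$$\frac{\pi J}{h^db^k}\asymp V,\qquad\frac{w(D^*)}{\pi J}\le\frac Ch.\tag9$$

For any $y\in\mathbb R^d$ and $u_1\in\mathbb R^k$,

$$|\{u:\|u-u_1\|\le3b,\ \|y+D^*u\|\le3h\}|\le6^kw(D^*).\tag{10}$$

Indeed, a difference $v$ of two points of this set has $\|v\|\le6b$ and $\|D^*v\|\le6h$.

Choose $N\asymp b^{-d}$ points $x_j\in[-1,1]^d$ at mutual distances of at least $11b$. With $\delta=c_1\varepsilon_n$ and $0<c_1\le1$, let

$$G_j=\frac{\delta\iota}{\pi J}\int\psi\Big(\frac{A+D^*u-x_j}h\Big)\chi\Big(\frac ub\Big)du,\qquad\frac{dP_j}{dP_0}=\frac{1+G_j}{1+E_0G_j}.$$

By (9), (10) and $\delta\le h$,

$$0\le G_j\le C\delta\,w(D^*)/(\pi J)\le C.$$

Hence $P_j$ satisfies (B.2). Independent draws from $P_j$ also satisfy (B.1) and (B.3).

The function $G_j$ vanishes unless $\|A-x_j\|\le9b$, and there $f_A=c_A$. Integrating over $A$,

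$$E_0[G_j\mid\iota,D]=\frac{c_A\delta\iota\,h^db^k}{\pi J}\int\psi\int\chi.$$

So $E_0G_j$ does not depend on $j$. Combining the last two displays with (9),

$$\mathrm{KL}(P_j^{\otimes n},P_0^{\otimes n})\le nE_0G_j^2\le\frac{Cn\delta^2h^db^k}{\pi J}\le Cc_1^2\log n.$$

For small $c_1$ this is at most $\frac14\log N$.

*Smoothness and separation.* Substitute $A=x-D^*\gamma-\varpi(\gamma)$, and replace $u$ by $u+\gamma$ in the integral. The density of $X(\gamma)$ under $P_j$ is then seen to be $(f_0+c_A\delta\Phi_j)/(1+E_0G_j)$, where

$$\Phi_j(x;\gamma)=\frac1J\,E_0\int\psi\Big(\frac{x-x_j-\varpi(0)+D^*u}h\Big)\chi\Big(\frac{u+\gamma}b\Big)du.$$

By (10), the derivatives of $\Phi_j$ of order $l$ are $O(h^{-l})$ in $x$ and $O(b^{-l})$ in $\gamma$. Since $\delta=c_1h^r=c_1b^t$, (B.4) holds.

Finally, $\Phi_j(x_j;0)\ge1$, while $\Phi_j(x;0)=0$ for $\|x-x_j\|>10b$. The targets are therefore $c\delta$ apart, and (F) completes the proof. ■

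**Proof of Theorem 3.** We return to the notation of Section 2. Under the $j$th law, take i.i.d. copies of (4) in which $A$ has density proportional to $f_A+\delta\psi_j$. The slope $\dot\xi(\gamma/h)$ is bounded, has a bounded density and is independent of $A$. So (B.1), (B.3) and (B.2) with $m=1$ hold.

The density of $X(\gamma)$ is

$$\frac{Ef_A(x-h\xi(0))+\delta E\psi_j(x-h\xi(0))}{1+\delta h^d\int\psi}.$$

It is free of $\gamma$ and satisfies (B.4). The second expectation equals one at $x_j$ and zero at the other centres, so the targets are $c\delta$ apart. The divergence from the sample with $A\sim f_A$ is at most $Cn\delta^2h^d=Cc_1^2\log n$. Now apply (F). ■

**Proof of Theorem 4.** The $j$th law is (5) with $\theta_j=\delta$ and all other coordinates of $\theta$ equal to zero.

*Independence.* Fix $\gamma$ and condition on all $U_i,U_i'$. The vectors $v_j$ are orthogonal, because the $\psi_j$ have disjoint supports. The vector $\zeta+\Delta$ is Gaussian with mean $\sum_j\theta_jv_j$. Its covariance matrix is the identity on the orthogonal complement of the $v_j$. Each nonzero $v_j$ is an eigenvector, with eigenvalue

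$$\{1-s_j\bar a(s_j)\}^2+s_ja(s_j)^2=1.$$

The covariance matrix is therefore $I_n$. It follows that the $X_i(\gamma)$ are i.i.d. Under the $j$th law they are distributed as $U_1(0)+hU_1'(0)+h\{\zeta_1+\delta\psi_j(U_1(0))\}e_1$.

*Smoothness and separation.* Let $\varrho$ be the density of $U_1'(0)+\zeta_1e_1$, which is a Schwartz function. The density of $U_1(0)$ equals $c_A$ on $[-2,2]^d$. So the $j$th target is $f_0(x)+c_AH_\delta((x-x_j)/h)$, where $f_0$ is common to all $j$ and has bounded derivatives, and

$$H_\delta(y)=\int\{\varrho(y-u-\delta\psi(u)e_1)-\varrho(y-u)\}\,du.$$

Each derivative of $H_\delta$ is $O(\delta)$, which gives (B.4). Moreover, $H_\delta/\delta$ converges uniformly to $-\partial_1(\varrho*\psi)$. This limit is not identically zero and vanishes at infinity. As the centres are $\sqrt h\gg h$ apart, the targets are $c\delta$ apart.

*Size of the correction.* Let $N_j(\gamma)$ count the $i$ with $\|U_i(\gamma)-x_j\|\le3h$. It is binomial with mean $O(M)$, so its $L^q$ norm is $O(M)$ for each $q$. For any multi-index $\alpha$,

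$$|\partial^\alpha s_j|\le C_\alpha h^{-|\alpha|}N_j/M.$$

Given the $U_i$, the variable $\partial^\alpha v_j^\top\zeta$ is centred Gaussian with variance at most $C_\alpha h^{-2|\alpha|}N_j$. Since $M^{-1/2}\le Ch^r$, the chain rule and Hölder's inequality give

$$E|\partial^\alpha R_j(\gamma)|^q\le C_{q,\alpha}\,h^{q(r-|\alpha|)}.$$

Define

$$\Theta=\max_{j\le N}\ \max_{|\alpha|\le m}\ \sup_{\gamma\in\Gamma}h^{1+|\alpha|-r}|\partial^\alpha R_j(\gamma)|.$$

On a cube $Q$ with side of order $h$, and for $q>k$, Sobolev's inequality reads $\sup_Q|F|^q\le C_qh^{-k}\int_Q(|F|^q+h^q\|\nabla F\|^q)$. Summing over cubes and over $j$,

$$E\Theta^q\le C_qh^{q-d-k}\qquad\text{for all }q>k.\tag{11}$$

The disjointness of the supports gives $|\partial^\alpha\Delta_i|\le C\Theta h^{r-1-|\alpha|}$ for $|\alpha|\le m$. Because $2\le m\le r$, we obtain

$$\Lambda_i\le C(1+\Theta),\qquad|\Delta_i|+\|\dot\Delta_i\|\le C\Theta.\tag{12}$$

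*Conditions (B.2) and (B.3).* Write $\mathcal JF=(F(\gamma),\dot F(\gamma))$ and $d'=d(k+1)$. The vector $\mathcal J(hU_i')$ has norm at most $Ch$ and density at most $Ch^{-d'}$. It is independent of $(\Theta,X_i-hU_i')$. By (12), the measure on the left of (B.2) therefore has a density which, at the point $y$, is at most

$$Ch^{-d'}\Big(P\big(\|\mathcal J(U_i+h\zeta_ie_1)-y\|\le Ch\big)+E\big[(1+\Theta)^p\,\mathbb I\{\Theta>1\}\big]\Big).$$

The probability is $O(h^{d'})$, since $\mathcal JU_i$ has a bounded density and is independent of $\zeta_i$. The expectation is $O(h^{d'})$ by (11) with $q$ large. This proves (B.2).

For $i\ne i'$, integrate out $U_i'$ and $U_{i'}'$ in the same way. The pair $(U_i(\gamma)+h\zeta_ie_1,\ U_{i'}(\gamma')+h\zeta_{i'}e_1)$ has a bounded density. Hence the density of $(X_i(\gamma),X_{i'}(\gamma'))$ is at most $Ch^{-2d}\{h^{2d}+P(\Theta>1)\}\le C$. This proves (B.3).

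*Information.* Cover $\Gamma$ by a grid of mesh $h$. The $U_i$ are uniformly Lipschitz, so $N_j(\gamma)$ is at most the number of $i$ with $\|U_i(\gamma_0)-x_j\|\le Ch$ at a nearest grid point $\gamma_0$. Each of these polynomially many counts is binomial with mean at most $C_0nh^d$, where $C_0$ does not depend on $C_1$. Take $C_1=8C_0$. By Chernoff's bound, the event

$$\Omega=\{s_j(\gamma)\le1/4\text{ for all }j\text{ and }\gamma\}$$

has probability tending to one. It does not involve $\theta$.

Form a second array by replacing the coefficient $a(s_j)$ of $\eta_j/\sqrt M$ by one. It agrees with (5) on $\Omega$. It is a fixed function of $\theta+\eta/\sqrt M$ and of independent variables whose law is free of $\theta$. Its divergence from the case $\theta=0$ is thus at most $M\delta^2/2=C_1c_1^2\log n/2$.

For small $c_1$, (F) applies to the second array, with the targets found above. Returning to (5) changes each error probability by at most $P(\Omega^c)=o(1)$. ■
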